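# The Critical Discount Factor of an Erasure Channel for Federated TD Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated temporal difference (TD) learning is known to converge when packets are lost independently. We ask which erasure channels with memory allow one constant step-size to work for every Markov decision process. To each stationary ergodic channel we attach a number $\gamma^*$, computed from the forecast of its deliveries given its remote past. If the discount factor exceeds $\gamma^*$, then for every step-size there is a two-feature, on-policy problem on which federated TD diverges almost surely, although the erasures are independent of the data. Below $\gamma^*$, provided the forecasts converge uniformly and stay away from zero, one step-size works for all problems and the variance falls linearly with the number of agents. This gives the exact threshold for every finite-state channel and for quasi-periodic fading.

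## 1. Introduction

Can a link that knows nothing about the data make on-policy learning diverge? Dal Fabbro, Mitra and Pappas [1] introduced `QFedTD`, in which $N$ agents send quantized TD directions to a server over Bernoulli erasure channels. In their bound, packet loss only slows convergence. Real losses, however, come from fading, interference and scheduling, and have memory. Moreover, whoever chooses the step-size may know the network well and the environment not at all. We therefore ask: *over which erasure channels does a single step-size stabilize `QFedTD` in every environment?*

Standard analyses under Markovian sampling either project the iterates [2] or tie the step-size to the mixing time of the environment [1, 3, 4, 5]. The universal step-size range is known for i.i.d. samples [6], and Schapire and Warmuth [7] bound the loss of a variant of TD on arbitrary complete trajectories. Work on compressed and rate-limited TD [8, 9] assumes that every message arrives. The classical divergence examples [10, 11] weight states by something other than the stationary distribution, which a data-independent channel does not do. To our knowledge, the question has not been studied.

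**Contributions.** We identify a critical discount factor $\gamma^*$ that depends only on the channel. Our main contribution is divergence above $\gamma^*$ for *every* stationary ergodic channel and every number of agents. No periodicity is required. The proof combines the zero entropy of the remote past [12] with Kelly's proportional betting [13].

Our second contribution is a finite-time bound that makes this threshold exact for a broad class of channels. It extends the linear speedup of [1] to links that are dependent over time and across agents, with a step-size that involves neither the mixing time nor the feature covariance. The idea of summing the TD drift along a trajectory appears in [7], and we treat additive noise by the classical Poisson equation method [14].

## 2. System Model and Problem Formulation

**Policy Evaluation with Linear Function Approximation.** Fix a discount factor $\gamma\in(0,1)$. An *instance* consists of a finite, irreducible, aperiodic Markov chain (the one induced by the policy), an initial state, rewards $|R(s)|\le\bar r$, and features $\phi(s)$ that span $\mathbb R^m$ and satisfy $\|\phi(s)\|\le1$. Let $\pi$ be the stationary distribution, and let $\omega\in(0,1]$ be the smallest eigenvalue of $\mathbb E_\pi[\phi\phi^\top]$. Let $\tau\ge1$ be the first time at which the chain is within total variation distance $\omega/4$ of $\pi$ from every state.

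The agents observe independent trajectories $(s_{i,k})_{k\ge0}$. With $\phi_{i,k}=\phi(s_{i,k})$, the TD direction of agent $i$ is
$$g_{i,k}(\theta)=\big(R(s_{i,k})+\gamma\langle\phi_{i,k+1},\theta\rangle-\langle\phi_{i,k},\theta\rangle\big)\phi_{i,k}.$$
Its stationary mean vanishes at a unique point $\theta^*$ [10]. Put $\sigma=\max\{1,\bar r,\|\theta^*\|\}$.

**Communication Model and `QFedTD` Algorithm.** The quantizer satisfies $\mathbb E\mathcal Q(x)=x$ and $\mathbb E\|\mathcal Q(x)-x\|^2\le\zeta\|x\|^2$, and uses fresh independent randomness at each call. Put $\zeta'=\max\{1,\zeta\}$. As in [1], the server runs
$$\theta_{k+1}=\theta_k+\alpha v_k,\qquad v_k=\frac1N\sum_{i=1}^Nb_{i,k}\,\mathcal Q(g_{i,k}(\theta_k)),\tag{1}$$
where $b_{i,k}\in\{0,1\}$ indicates delivery. Write $\delta_k=\|\theta_k-\theta^*\|$.

A *channel* is any stationary ergodic process $b_k=(b_{1,k},\dots,b_{N,k})$, $k\in\mathbb Z$, with $\mathbb Eb_{i,0}>0$ for every $i$. It is independent of the trajectories and the quantizers, but its links may depend on one another. Put $\bar p=N^{-1}\sum_i\mathbb Eb_{i,0}$.

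**Objective and Challenges.** We want to determine the discount factors with the following property.

**Definition 1.** For a given channel and distortion level $\zeta$, the discount factor $\gamma$ is *safe* if there is an $\alpha>0$ such that $\sup_k\mathbb E\delta_k^2<\infty$ for every instance and every $\theta_0$.

For every channel, the stationary mean of the update is $\bar p$ times the usual mean TD direction. The mean dynamics therefore cannot tell channels apart. Arguments that need $\alpha\tau$ small cannot prove safety, since $\tau$ is unbounded over instances. A counterexample, in turn, must exploit a channel that the environment never observes.

## 3. Main Results

Let $\mathcal F_k=\sigma(b_j:j<k)$ and $\mathcal F_{-\infty}=\bigcap_k\mathcal F_k$. For $L\in\{1,2,\dots,\infty\}$, define the *delivery forecast*
$$p^L_{i,k}=\mathbb E[b_{i,k}\mid\mathcal F_{k-L}].$$

**Definition 2.** Let $\gamma_L$ be the largest $\gamma\in[0,1]$ such that, almost surely,
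$$\sum_{k\in\mathbb Z}p^L_{i,k}\,u_k(u_k-\gamma u_{k+1})\ge0\quad\text{for all $i$ and all finitely supported real $u$}.\tag{2}$$
The *critical discount factor* is $\gamma^*=\gamma_\infty$.

The sum is affine in $\gamma$ and nonnegative at $\gamma=0$, so (2) holds throughout $[0,\gamma_L]$.

**Theorem 1 (Divergence).** *Consider any channel and any $\gamma\in(\gamma^*,1)$. For every $\alpha>0$ and $\theta_0\in\mathbb R^2$, there is an instance with two features and an exactly representable value function on which, without quantization,*
$$\liminf_{k\to\infty}\frac1k\log\delta_k>0\quad\text{almost surely}.$$
*On this instance, $\mathbb E\delta_k^2$ grows exponentially for every unbiased quantizer.*

**Theorem 2 (Stability and linear speedup).** *There are universal constants $C_0,C_1,C_2\ge1$ with the following property. Suppose $L<\infty$, $\gamma<\gamma_L$, and $p^L_{i,k}\ge p_{\min}>0$ almost surely for all $i$. Let*
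$$\kappa=1-\frac{\gamma}{\gamma_L},\qquad 0<\alpha\le\frac{\kappa}{C_0L\zeta'},\qquad \nu=\frac{\alpha\kappa\omega p_{\min}}{C_1(1+\alpha^2\tau^2\zeta')}.$$
*Then, for every instance and every $T\ge1$,*
$$\mathbb E\delta_T^2\le C_2e^{-\nu T}\delta_0^2+C_2\alpha^2\zeta'\bar p\,\sigma^2\Big(L+\tau+\frac{\alpha\tau^2}{\kappa}\Big)\Big(\frac1{\nu N}+\tau e^{-\nu T}\Big).\tag{3}$$

By reverse martingale convergence, $p^L_{i,k}\to p^\infty_{i,k}$ almost surely. The two theorems meet when this convergence is uniform.

**Assumption 1.** For each $i$, $p^\infty_{i,0}$ is bounded away from zero, and $\operatorname{ess\,sup}|p^L_{i,0}-p^\infty_{i,0}|\to0$ as $L\to\infty$.

A *finite-state channel* is driven by a stationary irreducible finite Markov chain $(c_k)$. Given this chain, the vectors $b_k$ are independent, and the law of $b_k$ depends only on $c_k$. If the chain has period $d$, its *profile* is $\hat p_{i,j}=\mathbb P(b_{i,0}=1\mid c_0\text{ is in cyclic class }j)$, for $j\in\mathbb Z/d\mathbb Z$.

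**Corollary 1 (Exact threshold).**

*(i) Suppose the channel satisfies Assumption 1 or is finite-state. Then every $\gamma<\gamma^*$ is safe, and no $\gamma>\gamma^*$ is safe.*

*(ii) For any channel, $\gamma^*=1$ if and only if each $p^\infty_{i,0}$ is almost surely constant. If some $p^\infty_{i,0}$ vanishes with positive probability, then $\gamma^*=0$.*

*(iii) A finite-state channel has $\gamma^*=0$ if its profile has a zero entry. Otherwise,*
$$\frac1{\gamma^*}=\max_i\ \max_{u\in\mathbb R^d\setminus\{0\}}\frac{\sum_j\hat p_{i,j}u_ju_{j+1}}{\sum_j\hat p_{i,j}u_j^2}\qquad(\text{indices modulo }d).\tag{4}$$

**Discussion.** For the channels in (i), only the part of the losses that can be predicted arbitrarily far ahead affects the threshold. Other memory, such as bursts, enters through $L$. The threshold does not depend on the quantizer. It is set by the worst link, so additional agents with perfect links do not raise it.

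If also $\alpha\le\kappa/(\tau\zeta')$, the persistent term in (3) is
$$O\left(\frac{\bar p}{p_{\min}}\cdot\frac{\alpha\zeta'\sigma^2(L+\tau)}{\kappa\omega N}\right).$$
For Bernoulli erasures we have $L=1$, $\kappa=1-\gamma$ and $p_{\min}=\bar p$. This recovers the form of the leading variance term in [1, Theorem 1], without its additional $N$-independent term.

The instance in Theorem 1 depends on $\alpha$, so there is no conflict with results that choose the step-size after the instance. We do not decide the case $\gamma=\gamma^*$. For channels outside (i), the theorems give bounds that need not meet, and Section 5 shows that (i) fails without some hypothesis.

## 4. Proofs of the Main Results

**Outline of the proofs.** A run of scalar features multiplies one error coordinate by a factor that depends on the erasures. We regard this as a bet on the channel. Lemma 1 shows that above $\gamma^*$ some fixed bet has an arbitrarily large expected return. That return may come from rare events, so Lemma 2 uses a second coordinate as a reserve and stakes only a small fraction each time. For Theorem 2, we replace deliveries by their forecasts and apply (2) along each trajectory (Lemmas 3–5).

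### 4.1 Divergence

Put $\lambda=\alpha/N$ and $\eta=\min\{1,1/(2\sqrt\alpha)\}$. For a word $u\in[-\eta,\eta]^n$, with $u_n:=0$, define
$$F_i(u)=\prod_{k=0}^{n-1}\big(1-\lambda b_{i,k}u_k(u_k-\gamma u_{k+1})\big).$$
Each factor lies in $[1/2,3/2]$.

**Lemma 1 (Key technical result).** *If $\gamma>\gamma^*$, then $\sup_u\mathbb EF_i(u)=\infty$ for some $i$, where the supremum is over deterministic finite words.*

*Proof.* Inequality (2) fails with positive probability for $L=\infty$, and it suffices to test rational sequences. Hence there are an index $i$ and a deterministic finitely supported sequence $a$ such that
$$A=\Big\{\sum_kp^\infty_{i,k}a_k(a_k-\gamma a_{k+1})<0\Big\}\in\mathcal F_{-\infty}$$
has positive probability. By stationarity, we may regard $a$ as a word $(a_0,\dots,a_{\ell-1})$ with $a_{\ell-1}=0$. As $t\to0$, uniformly over channel realizations,
$$\Lambda:=\log F_i(ta)=-\lambda t^2\sum_kb_{i,k}a_k(a_k-\gamma a_{k+1})+O(t^4).$$
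Since $\mathbb E[1_Ab_{i,k}]=\mathbb E[1_Ap^\infty_{i,k}]$, we can fix a small $t$ with $ta\in[-\eta,\eta]^\ell$ and $c:=\mathbb E[1_A\Lambda]>0$. Let $I_k$ and $\Lambda_k$ be the time shifts of $1_A$ and $\Lambda$ by $k$.

The process $(I_k)$ has entropy rate zero. This is classical [12], and we recall the argument. Let $h=H(b_0\mid\mathcal F_0)$ be the entropy rate of the channel, in nats. The process $(b_k,I_k)$ is a stationary function of the channel, so it also has entropy rate $h$, by the Kolmogorov–Sinai theorem [15]. Every $I_k$ is $\mathcal F_0$-measurable. Therefore
$$nh+o(n)=H(b_0^{n-1},I_0^{n-1})\ge H(I_0^{n-1})+H(b_0^{n-1}\mid\mathcal F_0)=H(I_0^{n-1})+nh.$$
In particular, $\mathbf I=(I_0,I_\ell,\dots,I_{(J-1)\ell})$ has entropy $o(J)$.

For $z\in\{0,1\}^J$, let $u^z$ be the concatenation of $z_0ta,\dots,z_{J-1}ta$. Each block ends in zero, so $\log F_i(u^z)=\sum_jz_j\Lambda_{j\ell}$. Write $P(z)=\mathbb P(\mathbf I=z)$. By positivity and Jensen's inequality,
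$$\max_z\mathbb EF_i(u^z)\ge\mathbb E\sum_zP(z)F_i(u^z)\ge\mathbb E\big[P(\mathbf I)F_i(u^{\mathbf I})\big]\ge\exp\big(cJ-H(\mathbf I)\big).$$
The right side tends to infinity with $J$. ∎

**Lemma 2.** *If $\sum_i\mathbb EF_i(u)>N$ for some $u\in[-\eta,\eta]^n$, then the conclusions of Theorem 1 hold for this $\alpha$.*

*Proof.* Write $F_i=F_i(u)$. The function $\varepsilon\mapsto\sum_i\mathbb E\log(1-\varepsilon+\varepsilon F_i)$ vanishes at zero and has positive derivative there. Fix $\varepsilon\in(0,1)$ at which it is positive, and put
$$w=(\sqrt{1-\varepsilon},\sqrt\varepsilon)^\top,\qquad\psi=(-\sqrt\varepsilon,\sqrt{1-\varepsilon})^\top,\qquad e_2=(0,1)^\top.$$

*The instance.* Let $M=K+n+2$, with $K\ge1$ chosen below. The states are $0,1,\dots,M$. State $0$ has feature zero. It moves to state $1$ with probability $q\in(0,1)$, and otherwise stays put. From state $1$, the chain makes the deterministic tour $1\to2\to\cdots\to M\to0$. The features of states $1,\dots,M$ are
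$$0,\quad\underbrace{\eta\psi,\dots,\eta\psi}_{K},\quad0,\quad u_0e_2,\dots,u_{n-1}e_2.$$
The chain is irreducible and aperiodic. The features span $\mathbb R^2$ because $u\ne0$.

The feature of the next state is a function $\phi^+(s)$ of the current state. Set $\theta^*=\theta_0-w$ and $R(s)=\langle\phi(s)-\gamma\phi^+(s),\theta^*\rangle$. All TD errors vanish at $\theta^*$, so it is the TD fixed point and represents the value function exactly. Without quantization, $x_k=\theta_k-\theta^*$ satisfies $x_0=w$ and
$$x_{k+1}=\frac1N\sum_iA_{i,k}x_k,\qquad A_{i,k}=I-\alpha b_{i,k}\phi_{i,k}(\phi_{i,k}-\gamma\phi_{i,k+1})^\top.\tag{5}$$
Each $A_{i,k}$ is either $\operatorname{diag}(1,f)$ with $f\ge1/2$, or $I-a\psi\psi^\top=(1-a)I+aww^\top$ with $0\le a\le1/4$. Thus $A_{i,k}\ge I/2$ entrywise. It follows that $x_k\ge0$ entrywise, and that $y_k=\langle w,x_k\rangle\le\delta_k$ satisfies $y_{k+1}\ge y_k/2$. When all agents are in state $0$, we have $y_{k+1}=y_k$.

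*One tour.* Say that agent $i$ starts a *solo tour* at time $k$ if $s_{i,k}=1$ and all other agents are in state $0$ at times $k,\dots,k+M-1$. Distinct solo tours do not overlap. During one,
$$x_{k+M}=\operatorname{diag}(1,F)\big(\rho I+(1-\rho)ww^\top\big)x_k.$$
Here $F$ is the shift of $F_i$ by $k+K+2$, and $\rho$ is a function of the channel satisfying
$$0\le\rho\le\exp\Big(-\lambda\eta^2(1-\gamma)\sum_{j=1}^Kb_{i,k+j}\Big).$$
Since $x_k\ge0$, we get $y_{k+M}\ge G_{i,k}y_k$, where
$$G_{i,k}=\rho\min\{1,F\}+(1-\rho)(1-\varepsilon+\varepsilon F)\in[2^{-n},2^n].$$
The variable $G_{i,k}$ depends only on the channel. By ergodicity, $\rho\to0$ in probability as $K\to\infty$, while the law of $F$ does not depend on $K$. We can therefore fix $K$ with $\Gamma:=\sum_i\mathbb E\log G_{i,0}>0$.

*The growth rate.* In stationarity, a given agent starts a solo tour at a given time with probability
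$$\chi=q(1+qM)^{-N}(1-q)^{(M-1)(N-1)}=q+O(q^2).$$
The probability that a given time is in no solo tour, yet some agent is away from state $0$, is
$$\chi'=1-(1+qM)^{-N}-NM\chi=O(q^2).$$
The stationary joint chain of the agents is mixing and independent of the ergodic channel, so the two are jointly ergodic [15]. The ergodic theorem gives
$$\liminf_{k\to\infty}\frac1k\log y_k\ge\chi\Gamma-\chi'\log2=q\Gamma+O(q^2)\quad\text{almost surely}.$$
This is positive for small $q$. Every initial configuration has positive stationary probability, so the conclusion holds from each of them.

Finally, with an unbiased quantizer, the conditional mean of $x_k$ given the trajectories and the channel obeys (5). By Jensen's inequality, $\mathbb E\delta_k^2$ is at least its unquantized value, which grows exponentially. ∎

**Proof of Theorem 1.** Lemma 1 gives a word with $\mathbb EF_i(u)>N$ for some $i$. The other $F_j(u)$ are positive, so Lemma 2 applies. ∎

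### 4.2 Stability

Assume the hypotheses of Theorem 2 and write $p_{i,k}=p^L_{i,k}$. The symbols $C$ and $\lesssim$ denote universal constants, which do not depend on $C_0$ or $C_1$ once $C_0$ is large. We write $\bar{\mathbb E}$ for expectation followed by averaging over $i$.

Let $x_k=\theta_k-\theta^*$, with $x_k=x_0$ for $k<0$, and define
$$u_{i,k}=\langle\phi_{i,k},x_k\rangle,\qquad d_{i,k}=\langle\phi_{i,k}-\gamma\phi_{i,k+1},x_k\rangle,\qquad\xi_k=\frac1N\sum_ib_{i,k}g_{i,k}(\theta^*).$$
Then $g_{i,k}(\theta_k)=g_{i,k}(\theta^*)-d_{i,k}\phi_{i,k}$, and
$$d_{i,k}=u_{i,k}-\gamma u_{i,k+1}+\gamma\alpha\langle\phi_{i,k+1},v_k\rangle.\tag{6}$$
Fix $T$ and put $W_k=e^{\nu k}$. With all sums starting at $k=0$, define
$$U=\sum_{k\le T}W_k\bar{\mathbb E}[p_{i,k}u_{i,k}^2],\qquad V=\sum_{k<T}W_k\mathbb E\|v_k\|^2,\qquad Z=W_T\mathbb E\delta_T^2,$$
$$\mu_k=\bar p\sigma^2\Big(\frac1N+4^{-k/\tau}\Big),\qquad\mathcal E=\bar p\sigma^2\Big(\frac{W_T}{\nu N}+\tau\Big).$$
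All these quantities are finite. The choice of $\nu$ gives $\nu\tau\le1$ and $\nu L\le1$. Summing geometric series, we obtain
$$\sum_{k\le T}W_k\mu_k\lesssim\mathcal E,\qquad\tau W_k\mu_k\le\mathcal E\quad(0\le k\le T).\tag{7}$$
By Cauchy–Schwarz,
$$\sum_{k<T}W_k\mathbb E\|x_k-x_{k-\ell}\|^2\le e\,\alpha^2\ell^2V\qquad(\ell\in\{L,\tau\}).\tag{8}$$

Let $\mathcal G_k$ be generated by the entire channel, the states up to time $k$, and the quantizer randomness before time $k$. Note that $x_k$ is $\mathcal G_k$-measurable. Put $h_k=\sum_{j\ge k}\mathbb E[\xi_j\mid\mathcal G_k]$.

**Lemma 3.** *We have $\mathbb E\|\xi_k\|^2\lesssim\mu_k$ and $\mathbb E\|h_k\|^2\lesssim\tau^2\mu_k$.*

*Proof.* The vector $g_{i,j}(\theta^*)$ has norm at most $3\sigma$ and stationary mean zero. After $t$ steps, the chain is within $2^{-\lfloor t/\tau\rfloor}$ of $\pi$ in total variation [16]. For $j\ge k$, the vectors $z_i=\mathbb E[g_{i,j}(\theta^*)\mid s_{i,k}]$ therefore satisfy
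$$\|z_i\|\le12\sigma2^{-(j-k)/\tau},\qquad\|\mathbb Ez_i\|\le12\sigma2^{-j/\tau}.$$
They are independent of each other and of the channel. Conditioning on the channel and separating mean from variance gives
$$\mathbb E\big\|\mathbb E[\xi_j\mid\mathcal G_k]\big\|^2=\mathbb E\Big\|\frac1N\sum_ib_{i,j}z_i\Big\|^2\le144\cdot4^{-(j-k)/\tau}\mu_k.$$
Minkowski's inequality yields the bound on $h_k$. The same calculation with $j=k$ and $z_i=g_{i,k}(\theta^*)$ yields the bound on $\xi_k$. ∎

**Lemma 4.** *We have $V\lesssim\zeta'(U+\mathcal E)$, and*
$$\sum_{k<T}W_k\bar{\mathbb E}[b_{i,k}u_{i,k}d_{i,k}]\ge\kappa U-Z-C\alpha L\zeta'(U+\mathcal E).$$

*Proof.* We omit the subscripts $i,k$ where they are clear. Define $\tilde u,\tilde d$ like $u,d$, but with $x_{k-L}$ in place of $x_k$. With $\Delta=\|x_k-x_{k-L}\|$, we have $|u-\tilde u|\le\Delta$ and $|d-\tilde d|\le2\Delta$. The variables $\tilde u,\tilde d$ depend on the channel only through $\mathcal F_{k-L}$. Since the channel is independent of all other randomness,
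$$\mathbb E[(b-p)f]=0\qquad\text{for }f\in\{\tilde u^2,\ \tilde d^{\,2},\ \tilde u\tilde d\}.\tag{9}$$
Testing (2) on a sequence whose only nonzero entries are $\gamma/2$ and $1$, at positions $k$ and $k+1$, gives
$$\gamma^2p_{i,k}\le4p_{i,k+1}.\tag{10}$$
By (6) and (10), $\sum_{k<T}W_k\bar{\mathbb E}[pd^2]\lesssim U+\alpha^2V$. By (9), $\mathbb E[b(u^2+d^2)]\lesssim\mathbb E[p(u^2+d^2)]+\mathbb E\Delta^2$. Together with (8), these give
$$B:=\sum_{k<T}W_k\bar{\mathbb E}[(b+p)(u^2+d^2)]\lesssim U+\alpha^2L^2V.$$
The quantization errors are conditionally independent and centered, so
$$\mathbb E\|v_k\|^2\le2\mathbb E\|\xi_k\|^2+2\bar{\mathbb E}[bd^2]+\frac\zeta N\big(18\bar p\sigma^2+2\bar{\mathbb E}[bd^2]\big).$$
Lemma 3 and (7) now give $V\lesssim\zeta'(\mathcal E+U+\alpha^2L^2V)$. Since $\zeta'\alpha^2L^2\le C_0^{-2}$, the last term can be absorbed. Hence $V\lesssim\zeta'(U+\mathcal E)$ and $B\lesssim U+\mathcal E$.

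For the second claim, note that $|ud-\tilde u\tilde d|\le(2|u|+|d|)\Delta+2\Delta^2$ and $(b-p)^2\le b+p$. Using (9), (6), (8) and Cauchy–Schwarz,
$$\Big|\sum_{k<T}W_k\bar{\mathbb E}\big[bud-p_{i,k}u_{i,k}(u_{i,k}-\gamma u_{i,k+1})\big]\Big|\lesssim\alpha L\sqrt{BV}+\alpha^2L^2V+\alpha\sqrt{UV}\lesssim\alpha L\zeta'(U+\mathcal E).$$
Inequality (2) holds for all sequences simultaneously, so it applies to random ones. Apply it, with discount $\gamma_L$, to $\sqrt{W_k}\,|u_{i,k}|\,1_{\{0\le k\le T\}}$. Since $W_k\le W_{k+1}$,
$$\gamma\sum_{k<T}W_kp_{i,k}|u_{i,k}u_{i,k+1}|\le(1-\kappa)\sum_{k\le T}W_kp_{i,k}u_{i,k}^2.$$
The term $k=T$ of $U$ is at most $Z$. Thus $\sum_{k<T}W_k\bar{\mathbb E}[p_{i,k}u_{i,k}(u_{i,k}-\gamma u_{i,k+1})]\ge\kappa U-Z$, and the claim follows. ∎

**Lemma 5.** *We have*
$$\nu\sum_{k<T}W_k\mathbb E\delta_k^2\lesssim\delta_0^2+\frac{\alpha\kappa}{C_1}U+\alpha^3\tau^2\zeta'\mathcal E.$$

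*Proof.* For $k\ge\tau$, conditioning on $\mathcal G_{k-\tau}$ and using the definition of $\tau$ gives $\mathbb E\langle\phi_{i,k},x_{k-\tau}\rangle^2\ge\frac34\omega\,\mathbb E\|x_{k-\tau}\|^2$. Therefore
$$\mathbb E\delta_k^2\lesssim\omega^{-1}\big(\bar{\mathbb E}u_{i,k}^2+\mathbb E\|x_k-x_{k-\tau}\|^2\big).$$
For $k<\tau$, use $\delta_k^2\le2\delta_0^2+2\|x_k-x_{k-\tau}\|^2$. By (8) and Lemma 4,
$$\sum_{k<T}W_k\mathbb E\delta_k^2\lesssim\tau\delta_0^2+\frac U{\omega p_{\min}}+\frac{\alpha^2\tau^2\zeta'}\omega(U+\mathcal E).$$
Multiply by $\nu$ and use its definition. ∎

**Proof of Theorem 2.** Let $Y_k=\mathbb E\delta_k^2+2\alpha\mathbb E\langle x_k,h_k\rangle$. By Lemma 3,
$$\tfrac12\mathbb E\delta_k^2-C\alpha^2\tau^2\mu_k\le Y_k\le2\mathbb E\delta_k^2+C\alpha^2\tau^2\mu_k.\tag{11}$$
Unbiasedness gives $\mathbb E\langle x_k,v_k\rangle=\mathbb E\langle x_k,\xi_k\rangle-\bar{\mathbb E}[b_{i,k}u_{i,k}d_{i,k}]$. Also, $h_k=\mathbb E[\xi_k+h_{k+1}\mid\mathcal G_k]$. Expanding (1), we obtain
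$$Y_{k+1}-Y_k=-2\alpha\bar{\mathbb E}[b_{i,k}u_{i,k}d_{i,k}]+\alpha^2\mathbb E\|v_k\|^2+2\alpha^2\mathbb E\langle v_k,h_{k+1}\rangle.\tag{12}$$
Multiply (12) by $W_k$ and sum over $k<T$. The left side becomes
$$e^{-\nu}(W_TY_T-Y_0)-(1-e^{-\nu})\sum_{k<T}W_kY_k.$$
By (11), (7), $\nu\tau\le1$ and Lemma 5, this is at least
$$\tfrac12e^{-\nu}Z-C\Big(\delta_0^2+\frac{\alpha\kappa}{C_1}U+\alpha^2\tau\mathcal E+\alpha^3\tau^2\zeta'\mathcal E\Big).$$
By Lemma 4, the first two terms on the right of (12) sum to at most
$$-2\alpha\kappa U+2\alpha Z+C\alpha^2L\zeta'(U+\mathcal E).$$
By Lemmas 3 and 4 and Young's inequality, the third sums to at most
$$C\alpha^2\tau\sqrt{\zeta'(U+\mathcal E)\mathcal E}\le\alpha\kappa U+C\alpha^2\zeta'\Big(\tau+\frac{\alpha\tau^2}\kappa\Big)\mathcal E.$$
Combining these bounds, and using $\alpha L\zeta'\le\kappa/C_0$, gives
$$\Big(\tfrac12e^{-\nu}-2\alpha\Big)Z+\alpha\kappa\Big(1-\frac C{C_0}-\frac C{C_1}\Big)U\le C\delta_0^2+C\alpha^2\zeta'\Big(L+\tau+\frac{\alpha\tau^2}\kappa\Big)\mathcal E.$$
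Since $\nu\le\alpha\le1/C_0$, for large $C_0$ and $C_1$ the coefficient of $Z$ is at least $1/4$ and that of $U$ is nonnegative. Dividing by $W_T$ proves (3). ∎

### 4.3 The threshold

**Proof of Corollary 1.** (i) Theorem 1 handles $\gamma>\gamma^*$. Under Assumption 1, $\epsilon_L:=\max_i\operatorname{ess\,sup}|p^L_{i,0}/p^\infty_{i,0}-1|$ tends to zero. It suffices to test (2) on nonnegative sequences, and comparing its two sums termwise gives $\gamma_L\ge\gamma^*(1-\epsilon_L)/(1+\epsilon_L)$. So for $\gamma<\gamma^*$, Theorem 2 applies with some $L$ that does not depend on the instance. We show in (iii) that a finite-state channel either has $\gamma^*=0$ or satisfies Assumption 1.

(ii) Write $p_k=p^\infty_{i,k}$. A constant forecast satisfies (2) at $\gamma=1$, by Cauchy–Schwarz. Conversely, suppose $\gamma^*=1$. Test (2) on $u_k=(1+tp_k)1_{\{0\le k<n\}}$, take expectations, divide by $n$, and let $n\to\infty$. This gives $t\,\mathbb E[p_0(1+tp_0)(p_0-p_1)]\ge0$ for all real $t$. Hence
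$$0=\mathbb E[p_0(p_0-p_1)]=\tfrac12\mathbb E(p_0-p_1)^2,$$
and $p_0$ is constant by ergodicity.

If $\gamma^*>0$, the test sequence used for (10) shows that $\{p_1=0\}\subseteq\{p_0=0\}$ up to a null set. These events have equal probability, so they are shift invariant. They are null by ergodicity, since $\mathbb Ep_0>0$.

(iii) Let $j(k)$ be the cyclic class of $c_k$. The $d$-step chain is irreducible and aperiodic on each class. Hence the averages of $b_{i,k-d},b_{i,k-2d},\dots$ converge almost surely to $\hat p_{i,j(k)}$, which is therefore $\mathcal F_{-\infty}$-measurable. By the convergence theorem for finite chains, $\mathbb E[b_{i,k}\mid(c_l,b_l)_{l<k-L}]\to\hat p_{i,j(k)}$ uniformly. Conditioning on $\mathcal F_{k-L}$ shows that $p^L_{i,k}$ has the same uniform limit. A zero in the profile thus gives $\gamma^*=0$ by (ii), and otherwise Assumption 1 holds.

Long truncations of $d$-periodic test sequences in (2) prove "$\ge$" in (4). For "$\le$", replace a finitely supported $u$ by the vector $\hat u_j=(\sum_{k:j(k)=j}u_k^2)^{1/2}$. This preserves the denominator and, by Cauchy–Schwarz, does not decrease the numerator. ∎

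## 5. Examples

**Observation 1: A More Reliable Channel Can Be Worse.** Every aperiodic finite-state channel has $\gamma^*=1$, however lossy or bursty it is. If the delivery probability of a link alternates between $p_0$ and $p_1$, then (4) gives
$$\gamma^*=\frac{2\sqrt{p_0p_1}}{p_0+p_1}.$$
So with independent deliveries of probability $0.4$, every discount factor is safe. Improving every second slot to probability $0.9$ makes every $\gamma>12/13$ unsafe. This contrasts with Kalman filtering under i.i.d. losses, which is governed by a critical arrival probability [17].

At the extreme, consider a channel with zero entropy rate. It is determined by its remote past, so $p^\infty_{i,k}=b_{i,k}$. If it loses any packets, no discount factor is safe.

**Observation 2: Predictable Fading Limits the Horizon.** Let $N=1$, let $S$ be uniform on $\mathbb R/\mathbb Z$, and let $\beta>0$ be irrational. Given $S$, deliver packets independently with probabilities $p_k=f(S+k\beta)$, where $f:\mathbb R/\mathbb Z\to(0,1]$ is nonconstant and continuously differentiable.

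Averaging deliveries along times $k_j\to-\infty$ with $k_j\beta\to k\beta$ modulo $1$ recovers $p_k$. Hence $p^L_{1,k}=p_k$ for every $L$, and Assumption 1 holds. We claim that, as $\beta\to0$,
$$\frac1{\gamma^*}=1+\frac\beta2\max\Big(-\frac{f'}f\Big)+o(\beta).$$
Indeed, substituting $z_k=\sqrt{p_k}\,u_k$ in (2) shows that $1/\gamma^*$ is the supremum of $\sum_kr_kz_kz_{k+1}/\sum_kz_k^2$. Here, uniformly in $k$ and $S$,
$$r_k=\sqrt{p_k/p_{k+1}}=1-\frac\beta2\,\frac{f'}{f}(S+k\beta)+o(\beta).$$
The supremum is at most $\sup_kr_k$. On a window of $\ell$ consecutive times, the vector $(\sin\frac{\pi j}{\ell+1})_{j=1}^{\ell}$ attains at least $\cos\frac\pi{\ell+1}$ times the smallest $r_k$ in the window. Take $\ell=\lceil\beta^{-3/4}\rceil$, and use density of the orbit to place the window near a maximizer of $-f'/f$. This proves the claim.

Thus the largest safe horizon $1/(1-\gamma)$ is asymptotically twice the shortest time constant with which the delivery probability decays.

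**Observation 3: Uniform Convergence Cannot Be Dropped.** Let $N=1$, and take the stationary version of a concatenation of independent blocks. With probability $1/2$, a block is the single symbol $1$. Otherwise it is $(10)^n$, with probability proportional to $n^{-3}$.

This channel is a function of an irreducible, aperiodic, positive recurrent Markov chain, whose state is the current block and the position in it. The convergence theorem for such chains gives $p^L_{1,0}\to\mathbb Eb_{1,0}$ in mean, so $\gamma^*=1$.

However, the block $(10)^n$ starts at time zero with probability at least $cn^{-3}$, for some $c>0$. For the word $u$ consisting of $n$ copies of $(\gamma\eta/2,\eta)$,
$$\mathbb EF_1(u)\ge cn^{-3}\big(1+\alpha\gamma^2\eta^2/4\big)^n\longrightarrow\infty.$$
By Lemma 2, no discount factor is safe. Rare predictable stretches can therefore lower the threshold below $\gamma^*$. We leave open its exact value for general channels whose forecasts do not converge uniformly.

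## References

[1] N. Dal Fabbro, A. Mitra and G. J. Pappas, "Federated TD learning over finite-rate erasure channels: Linear speedup under Markovian sampling," *IEEE Control Systems Letters*, 2023; arXiv:2305.08104.

[2] J. Bhandari, D. Russo and R. Singal, "A finite time analysis of temporal difference learning with linear function approximation," *COLT*, 2018.

[3] R. Srikant and L. Ying, "Finite-time error bounds for linear stochastic approximation and TD learning," *COLT*, 2019.

[4] S. Khodadadian, P. Sharma, G. Joshi and S. T. Maguluri, "Federated reinforcement learning: Linear speedup under Markovian sampling," *ICML*, 2022.

[5] W.-C. Lee and F. Orabona, "A single stepsize suffices for unprojected linear TD(0): Simultaneous robust and fast rates via Polyak–Ruppert averaging," arXiv:2606.24981, 2026.

[6] Z. Kobeissi and É. Berthier, "Fast and robust convergence rate for TD(0) with linear function approximation, universal learning steps and i.i.d. samples," arXiv:2606.05967, 2026.

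[7] R. E. Schapire and M. K. Warmuth, "On the worst-case analysis of temporal-difference learning algorithms," *Machine Learning*, 1996.

[8] A. Mitra, G. J. Pappas and H. Hassani, "Temporal difference learning with compressed updates: Error-feedback meets reinforcement learning," arXiv:2301.00944, 2023.

[9] S. Maity and A. Mitra, "Adaptive quantization preserves fast rates for TD learning over rate-limited channels," arXiv:2611.12878, 2026.

[10] J. N. Tsitsiklis and B. Van Roy, "An analysis of temporal-difference learning with function approximation," *IEEE Transactions on Automatic Control*, 1997.

[11] R. S. Sutton, A. R. Mahmood and M. White, "An emphatic approach to the problem of off-policy temporal-difference learning," *JMLR*, 2016.

[12] V. A. Rokhlin and Ya. G. Sinai, "Construction and properties of invariant measurable partitions," *Doklady Akademii Nauk SSSR*, 1961.

[13] J. L. Kelly, "A new interpretation of information rate," *Bell System Technical Journal*, 1956.

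[14] A. Benveniste, M. Métivier and P. Priouret, *Adaptive Algorithms and Stochastic Approximations*, Springer, 1990.

[15] P. Walters, *An Introduction to Ergodic Theory*, Springer, 1982.

[16] D. A. Levin and Y. Peres, *Markov Chains and Mixing Times*, AMS, 2017.

[17] B. Sinopoli, L. Schenato, M. Franceschetti, K. Poolla, M. I. Jordan and S. S. Sastry, "Kalman filtering with intermittent observations," *IEEE Transactions on Automatic Control*, 2004.
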